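# Identification and Minimax Estimation of Finite Mixtures of Multinomial Logit Models without Pure Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite mixture of multinomial logit models attributes market shares to latent consumer types, each with its own nest of alternatives, preferences, and market-specific weight. Li (2025) identifies and estimates this model when every type has two *pure alternatives*, which no other type considers. We show that with many alternatives none is needed. Types with distinct coefficients may have arbitrarily overlapping or identical nests, prices may be endogenous, and the weights may depend on every price and shock. With independent product-level shocks and relevant instruments, the number of types is identified, the nests are identified up to a bounded number of alternatives, and the identified set has diameter of order at most $J^{-1/2}$. With $J$ alternatives, $T$ markets and $N$ consumers per market, our estimator attains the minimax squared error $1/J+1/T+J/N$. For fixed $J$, we obtain exact identification without pure alternatives from instruments with large support.

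Keywords: discrete choice, finite mixtures, consideration sets, minimax rates.

## 1 Introduction

This paper asks which nest structures can be recovered from market shares in a Finite Mixture of Multinomial Logit Models (FMML). Each latent type makes a logit choice from an unknown subset of the alternatives. Utility depends on endogenous prices and unobserved quality, and the proportions of the types change freely across markets. Nested logit, latent-class logit and logit with limited consideration are special cases.

The closest work is Li (2025). Its main condition is that each type has two pure alternatives. The unknown weight cancels from the ratio of their shares, which leaves a linear instrumental variables equation. Two further high-level conditions, Assumptions 3 and 4 of that paper, distinguish pure pairs from other pairs and identify the fixed effects. The approach excludes a type that considers everything, and more generally any nest contained in another. It also requires overlapping types to have different price coefficients. Section 6 of that paper discusses full consideration and equal coefficients but defers their formal treatment.

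We make three contributions. First, we remove the pure-alternatives condition and both high-level conditions when alternatives are numerous, the regime in which Li's full estimator is consistent (Theorem 1). The number of types and their loadings on unobserved quality may be unknown. The result covers full consideration and overlapping types with equal coefficients.

Second, we construct an estimator with mean squared error of order $1/J+1/T+J/N$ and prove that this order is optimal (Theorems 2 and 3). For comparison, Theorem 6 of Li (2025) gives a squared error of order $J^{-1/2}+T^{-1/2}$ for the weights, and requires $N$ to grow faster than $JT\log^2J$.

Third, we study fixed $J$. With bounded data, mean independence alone can make two pure alternatives necessary (Proposition 1). With large support, a weak ordering condition on the nests replaces them and gives exact identification (Theorem 4).

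The argument begins by conditioning on a few market aggregates. The demand for one alternative is then a sum of exponentials in its own characteristics, with one term for each type that considers it. Instruments identify such a sum. The difficulty is that the aggregates are unobserved and endogenous. We show that the operator norm of the array of instrumented residuals still controls the errors in all these demand curves. The key step writes a low-rank array of errors as a smooth multiple of the moment conditions.

Our assumptions and Li's are not nested. We use independence across products, a form of which Li also assumes for estimation. We also need product-level variation in the instruments and a stronger relevance condition than Li's Assumption 2(b). In return, the way in which nests overlap is unrestricted whenever coefficients differ.

Several ideas come from earlier work. Lu, Shi and Tao (2023) use many products to treat the logit denominators as part of a market-specific function, in a random coefficients model without latent nests. Bing et al. (2024) identify softmax mixtures with many random alternatives, without unobserved quality or endogeneity. Almagro and Manresa estimate disjoint nests by clustering. Our market parameters resemble the interactive effects of Moon, Shum and Weidner (2018). The operator-norm criterion is due to Franguridi and Moon (2021), who prove consistency for a fixed-dimensional parameter under a high-level identification condition. To separate types with equal coefficients, we adapt the separability argument of Donoho and Stodden (2003) and Arora et al. (2012).

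Section 2 describes the model. Sections 3 and 4 treat identification and estimation, Section 5 treats fixed $J$, and Section 6 concludes. The appendices contain the proofs.

## 2 Setting

### 2.1 General notation

We write $[n]=\{1,\dots,n\}$, and use $|\cdot|$ for Euclidean norm, cardinality, and the order of a multi-index. The symbol $\mathbb Q$ denotes an average over markets: $\mathbb E$ in the population and $T^{-1}\sum_t$ in the sample. For a real or complex array $R=(R_{jt})$, let

$$\|R\|_F^2=\frac1J\sum_j\mathbb Q|R_{jt}|^2,\qquad \|R\|_{\rm op}^2=\frac1J\sup_{|a|=1}\mathbb Q\Big|\sum_ja_jR_{jt}\Big|^2 .$$

In the sample, these norms are the Frobenius and spectral norms divided by $\sqrt{JT}$.

### 2.2 Model

Alternative $j\in[J]$ in market $t\in[T]$ has characteristics and price $X_{jt}=(x_{jt},p_{jt})\in\mathbb R^d$, unobserved quality $\xi_{jt}$, and instruments $Z_{jt}\in\mathbb R^{d_z}$, which include $x_{jt}$. Type $k\in[K]$ has a nest $J_k\subseteq[J]$, coefficients $\gamma_k=(\beta_k,-\alpha_k)$, fixed effects $u_{kj}$, loadings $\lambda_{kj}>0$, and weight $\pi_{kt}$. Put $A_{kj}=\mathbf 1\{j\in J_k\}e^{u_{kj}}$, normalized by $J^{-1}\sum_jA_{kj}=1$. The shares are

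$$s_{jt}=\sum_{k}\pi_{kt}\frac{A_{kj}e^{\gamma_k^\top X_{jt}+\lambda_{kj}\xi_{jt}}}{\sum_iA_{ki}e^{\gamma_k^\top X_{it}+\lambda_{ki}\xi_{it}}}. \tag{1}$$

Li's model has $\lambda_{kj}=\lambda_k$. The extra index lets us standardize each $\xi_{jt}$.

With $S_{jt}=Js_{jt}$, equation (1) becomes

$$S_{jt}=\sum_kw_{kt}A_{kj}e^{\gamma_k^\top X_{jt}+\lambda_{kj}\xi_{jt}}, \tag{2}$$

where the scaled weights $w_{kt}$ are defined by

$$\pi_{kt}=w_{kt}\cdot\frac1J\sum_jA_{kj}e^{\gamma_k^\top X_{jt}+\lambda_{kj}\xi_{jt}}. \tag{3}$$

We write $\theta=(K,\gamma,A,\lambda,w)$. Given $\theta$ and the data, (2) determines $\xi_{jt}$ by monotonicity, and (3) then determines $\pi_{kt}$.

### 2.3 Examples

**Example 1 (Nested Logit).** The nests are disjoint and the weights are functions of the inclusive values. The weights therefore depend on all prices and shocks.

**Example 2 (Full and Limited Consideration).** One type considers every vehicle, while the others consider only certain brands or fuels. The restricted types have no pure alternatives. In a latent-class logit with two or more types and full consideration, no type has any.

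## 3 Identification

### 3.1 Identification assumptions

**Definition 1.** Two types are *twins* if they have the same $\gamma_k$. A *class* is a maximal set of types with a common $\gamma_k$.

Fix $\psi\in(0,1)$ and an integer $\bar K$.

**Assumption 1.** *(Types)*

(a) $K\le\bar K$, the nests cover $[J]$, and $\gamma_k\in[-1/\psi,1/\psi]^d$. All $w_{kt}$, all $\lambda_{kj}$ and all nonzero $A_{kj}$ lie in $[\psi,1/\psi]$.

(b) Types $k\ne l$ that are not twins satisfy $|\gamma_k-\gamma_l|\ge\psi$. Twins have equal loadings on any alternative they share.

(c) Each type considers at least $\psi J$ alternatives that none of its twins considers. For each class $\mathcal C$, the vector $w_{\mathcal Ct}=(w_{kt})_{k\in\mathcal C}$ satisfies $\mathbb Q[w_{\mathcal Ct}w_{\mathcal Ct}^\top]\succeq\psi^2I$.

Part (a) amounts to bounded utilities, weights bounded below, and nests that contain a fixed fraction of the alternatives. Li (2025) uses these conditions in Assumption 5 and Lemma F.14. **Without twins, (c) follows from (a).** With twins, some condition like (c) is needed, since twins with equal loadings and proportional $w_{kt}$ merge into one logit.

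**Assumption 2.** *(Product-Level Shocks)* We have $(\xi_{jt},X_{jt},Z_{jt})=G_j(\varepsilon_{jt},\eta_t)$, where $\varepsilon_{1t},\dots,\varepsilon_{Jt}$ are independent random vectors and $\eta_t\in[0,1]^m$. Each $G_j(\varepsilon,\cdot)$ maps $[-1,2]^m$ into $[-L,L]^{1+d}\times[-1,1]^{d_z}$ and has continuous derivatives up to order $m+1$, bounded by $L$. The vectors $(\varepsilon_t,\eta_t,\pi_t)$ are i.i.d. over markets.

The functions $G_j$ are unknown, $\eta_t$ is unobserved, and the dependence of $(\eta_t,\pi_t)$ on $\varepsilon_t$ is unrestricted. Thus $\eta_t$ may contain both common shocks and equilibrium aggregates. For example, under single-product Bertrand pricing with weights that do not respond to prices, rivals enter a firm's first-order condition only through the weights and the $K$ logit denominators.

Let $\mu_{j\eta}$ be the law of $G_j(\varepsilon_{jt},\eta)$ with $\eta$ held fixed.

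**Assumption 3.** *(Instrumental Variables)* All $\mu_{j\eta}$, for $j\in[J]$ and $\eta\in[-1,2]^m$, belong to a weakly compact set $\mathcal P$ of laws of $(\xi,X,Z)$ on the box above. One of the following holds.

(a) *Common loadings.* All $\lambda_{kj}$ equal $1$. Under each law in $\mathcal P$, $\mathbb E[\xi\mid Z]=0$. Moreover, $\mathbb E[g(X)\mid Z]=0$ implies $g\equiv0$ whenever $g$ is real-analytic on $\mathbb R^d$ and $\partial_p^2g(x,\cdot)\in L^1(\mathbb R)$ for every $x$.

(b) *Unknown loadings.* Under each law in $\mathcal P$, $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, and

$$X=h(Z)+V(h(Z),\omega),\qquad(\xi,\omega)\perp Z.$$

Here the support of $h(Z)$ has nonempty interior in $\mathbb R^d$, and $\omega$ lies in a compact Euclidean set $\Omega$. The function $V$ is bounded on $\mathbb R^d\times\Omega$ and real-analytic on a neighborhood of it.

**Remark 3.1.** Assumption 3 concerns one product at a time and does not involve the nests. The relevance condition in (a) follows from bounded completeness when the support of $X$ has nonempty interior (compare Newey and Powell, 2003).

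It also holds if $p=h_p(Z)+v$, where $v\perp Z$ and the support of $(x,h_p(Z))$ has nonempty interior. Indeed, analyticity gives $\mathbb Eg(x,y+v)=0$ for all $(x,y)$. The characteristic function of the bounded variable $v$ has isolated zeros, so a Fourier transform gives $\partial_p^2g=0$. Then $g$ is affine in $p$, and hence zero.

Case (b) allows a markup $V$ that depends nonlinearly on costs and on several unobservables.

**Remark 3.2.** Mean independence alone cannot identify the weights, however large $J$ is. Take $\lambda_{kj}=1$ and let $w_t$ be proportional to a nondegenerate random vector $\bar w_t$ independent of $(\xi_t,X_t,Z_t)$. Write $g_{jt}(w)=\log\sum_kw_kA_{kj}e^{\gamma_k^\top X_{jt}}$. An independent copy $\bar w_t'$, together with the shocks $\xi_{jt}+g_{jt}(\bar w_t)-g_{jt}(\bar w_t')$, produces the same shares and preserves mean independence. Assumption 2 limits such dependence across products.

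### 3.2 Identification of the parameters

Define the loss $\mathcal L(\theta,\tilde\theta)$ to be $1$ if $K\ne\tilde K$. Otherwise it is the smaller of $1$ and the minimum, over relabelings of the types, of

$$\sum_k\Big[|\gamma_k-\tilde\gamma_k|^2+\frac1J\sum_j(A_{kj}-\tilde A_{kj})^2+\frac1J\sum_{j\in J_k\cap\tilde J_k}(\lambda_{kj}-\tilde\lambda_{kj})^2+\mathbb Q(\pi_{kt}-\tilde\pi_{kt})^2\Big]+\|\xi-\tilde\xi\|_F^2 .$$

We fix one case of Assumption 3. Positive constants $c,C$ depend only on $(\psi,\bar K,m,L,d,d_z,\mathcal P)$ and may change between occurrences.

**Theorem 1.** *(Identification without Pure Alternatives) Suppose two structures satisfy Assumptions 1–3 and generate the same distribution of $(s_t,X_t,Z_t)$. Under any coupling in which their observables coincide,*

$$\mathcal L(\theta,\tilde\theta)\le C/J .$$

*In particular, for $J>C$ we have $K=\tilde K$ and, after relabeling, $\sum_k|J_k\,\triangle\,\tilde J_k|\le C/\psi^2$.*

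The proof is in Appendix B. The order $1/J$ is sharp. For every $J\ge2$, Appendix C gives two observationally equivalent structures that assign one alternative to different types.

## 4 Estimation

The data are $(X_t,Z_t)$ and sales $Y_t\sim\text{Multinomial}(N,s_t)$, drawn independently across markets given all market variables. By Assumptions 1 and 2, $S_{jt}\in[1/\bar S,\bar S]$ for a constant $\bar S$. Let $\hat S_{jt}$ be the projection of $JY_{jt}/N$ onto this interval. In particular, zero sales are allowed.

### 4.1 Algorithm

Let $\mathcal R$ consist of the function $\rho(\xi)=\xi$ in case (a), and of $\xi$ and $\xi^2-1$ in case (b). For a candidate $\tilde\theta$, let $\tilde\xi_{jt}$ solve (2) at $\tilde\theta$, and define

$$R^{\nu\rho}_{jt}(\tilde\theta)=Z_{jt}^\nu\,\rho(\tilde\xi_{jt}),\qquad Q(\tilde\theta)=\sum_{\nu\in\mathbb N_0^{d_z}}\sum_{\rho\in\mathcal R}2^{-|\nu|}\,\|R^{\nu\rho}(\tilde\theta)\|_{\rm op}.$$

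Let $\hat Q$ be the sample criterion with $\hat S$ in place of $S$.

**Algorithm 1.**

1. Choose $\hat\theta$ to minimize $\hat Q$ over all candidates that satisfy Assumption 1 in the sample, with $\psi/2$ in place of $\psi$. In case (a), fix the loadings at $1$.
2. Obtain $\hat\xi_{jt}$ from (2) using $\hat S_{jt}$, and $\hat\pi_{kt}$ from (3). Set $\hat J_k=\{j:\hat A_{kj}>0\}$.

The criterion is continuous on a finite union of compact sets, so a measurable minimizer exists. The algorithm does not use $K$, $m$, $G_j$ or $\mathcal P$.

### 4.2 Statistical properties

In this subsection the loss uses the sample average over markets.

**Theorem 2.** *(Rate of Convergence) Under Assumptions 1–3,*

$$\mathbb E\,\mathcal L(\theta,\hat\theta)\le C\Big(\frac1J+\frac1T+\frac JN\Big).$$

The same bound applies to $\mathbb P(\hat K\neq K)$. The estimator is therefore consistent whenever $J$, $T$ and $N/J$ diverge, at any relative speeds.

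For the converse, let $\mu_0$ be the following law. The vector $X=Z$ is uniform on $[-1,1]^d$. The shock $\xi$ is independent of it, with density proportional to $\cos^2(\pi\xi/2b)$ on $[-b,b]$, where $b$ gives unit variance. This law meets the conditions of both cases of Assumption 3.

**Theorem 3.** *(Optimality) Suppose $\mu_0\in\mathcal P$, $\bar K\ge2$, $J\ge2$, and $\psi$ is below a constant depending on $d$. Every estimator satisfies*

$$\sup\mathbb E\,\mathcal L(\theta,\hat\theta)\ge c\min\Big\{1,\ \frac1J+\frac1T+\frac JN\Big\},$$

*where the supremum is over structures satisfying Assumptions 1–3.*

The proofs are in Appendices B and C. Optimality refers to the joint loss. Individual components, such as $\gamma$, may be estimable faster.

## 5 Extension

We now hold $J$ fixed and condition on $x_t$, so that price is the only covariate. Let $z_t$ collect all instruments in the market. The normalization of $A$ plays no role here and is dropped. The proofs are in Appendix D.

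### 5.1 Bounded instruments

The next result explains why Theorem 1 uses many alternatives and Assumption 2.

**Proposition 1.** *Let the nests cover $[J]$, the $\alpha_k$ be distinct, $\lambda_{kj}=1$, and $w_{1t}=\dots=w_{Kt}$. Let $p_{jt}=z_{jt}+v_{jt}$ with $z_t$ bounded. Let the pairs $(v_{jt},\xi_{jt})$ be bounded, independent over $j$ and independent of $z_t$, with $v_{jt}$ nondegenerate and $\mathbb E\xi_{jt}=0$.*

*Take any $(\tilde\alpha,\tilde A)$ close enough to $(\alpha,A)$, with the same nests, such that*

- *$\tilde A_{kj}=A_{kj}$ whenever $j$ is pure, and*
- *$\tilde\alpha_k=\alpha_k$ whenever type $k$ has at least two pure alternatives.*

*Then $(\tilde\alpha,\tilde A)$ generates the same data with some weights bounded below and some bounded shocks satisfying $\mathbb E[\tilde\xi_{jt}\mid z_t]=0$.*

In this design, mean independence cannot identify $\alpha_k$ without two pure alternatives. It cannot identify the fixed effects of shared alternatives even with them.

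### 5.2 Instruments with large support

Li (2025, Remarks 3.1 and 3.3) supports the high-level conditions with limiting instrument values at which one type dominates. Under a large-support condition of this kind, pure alternatives can be dispensed with at fixed $J$. We may also replace $\lambda_{kj}\xi_{jt}$ in (1) by type-specific shocks $\xi_{kjt}$ with arbitrary dependence.

**Assumption 4.** *(Large Support and Ordered Nests)*

(a) The weights are bounded below, the shocks are bounded, and $\mathbb E[\xi_{kjt}\mid z_t]=0$. The vector $p_t-\mathbb E[p_t\mid z_t]$ is bounded, and the support of $\mathbb E[p_t\mid z_t]$ contains $[b,\infty)^J$ for some $b$.

(b) The nests cover $[J]$, $|J_k|\ge2$ and $\alpha_k>0$. If $J_l\subseteq J_k$ with $l\ne k$, then $\alpha_l>\alpha_k$ and $|J_l|\ge3$.

**Theorem 4.** *Under Assumption 4 alone, $K$, the nests, the coefficients $\alpha_k$, and the differences $u_{kj}-u_{kj'}$ for $j,j'\in J_k$ are identified up to relabeling.*

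The last condition in (b) is vacuous if every type has even one pure alternative. It permits a full-consideration type that is the least sensitive to price. It also permits all subsets of size at least three to be nests at once, whereas two pure alternatives per type force $K\le J/2$.

## 6 Conclusion

With many alternatives, product-level instruments separate the types in an FMML without pure alternatives, and the whole model can be estimated at the minimax rate. Two practical questions remain. Algorithm 1 is a nonconvex program for which we give no computational guarantee. Our constants come from compactness arguments, and we have not examined finite-sample performance.

## References

M. Almagro and E. Manresa. Data-driven nests in discrete choice models. Working paper.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization–provably. *Proceedings of STOC*, 2012.

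X. Bing, F. Bunea, J. Niles-Weed, and M. Wegkamp. The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903, 2024, revised version.

M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, 47, 2003.

D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems*, 16, 2003.

G. Franguridi and H. R. Moon. A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. arXiv:1905.01096, 2021 version.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

D. Li. Identification and estimation of finite mixtures of multinomial logit models. Working paper, Cornell University, September 2025.

Z. Lu, X. Shi, and J. Tao. Semi-nonparametric estimation of random coefficients logit model for aggregate demand. *Journal of Econometrics*, 235, 2023.

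H. R. Moon, M. Shum, and M. Weidner. Estimation of random coefficients logit demand models with interactive fixed effects. *Journal of Econometrics*, 206, 2018.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 2003.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Identification of a single demand curve

For $q\in[\bar K]$, let $\Phi_q$ be the set of $\varphi=(c_g,\gamma_g,\lambda_g)_{g\le q}$ with

$$c_g\in[\psi^2/2,\,2\bar K/\psi^2],\quad\gamma_g\in[-1/\psi,1/\psi]^d,\quad\lambda_g\in[\psi,1/\psi],\quad|\gamma_g-\gamma_{g'}|\ge\psi\ \ (g\neq g').$$

In case (a), $\lambda_g=1$ is fixed and is not counted as a coordinate. The disjoint union $\Phi$ of these sets is compact. Let $\operatorname{dist}(\varphi,\tilde\varphi)=1$ if the numbers of terms differ. Otherwise let it be the smaller of $1$ and the minimum of $|\tilde\varphi-\varphi|$ over orderings of the terms.

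Define

$$f_\varphi(X,\xi)=\sum_gc_ge^{\gamma_g^\top X+\lambda_g\xi}.$$

Let $\sigma_\varphi(S,X)$ be its inverse in $\xi$. By the implicit function theorem, $\sigma$ is jointly analytic wherever $S$, the $c_g$ and the $\lambda_g$ are positive. For $\mu\in\mathcal P$, put

$$\tilde\xi=\sigma_{\tilde\varphi}(f_\varphi(X,\xi),X),\qquad M^{\nu\rho}(\mu,\varphi,\tilde\varphi)=\mathbb E_\mu[Z^\nu\rho(\tilde\xi)].$$

These moments vanish at $\tilde\varphi=\varphi$. At that point, the derivative of $\tilde\xi$ with respect to $\tilde\varphi$ in a direction $\dot\varphi$ is

$$\dot\xi=-\frac{\dot f}{\partial_\xi f_\varphi},\qquad\dot f=\sum_g(\dot c_g+c_g\dot\gamma_g^\top X+c_g\dot\lambda_g\xi)\,e^{\gamma_g^\top X+\lambda_g\xi}.$$

Exponentials with distinct exponents are linearly independent over the polynomials. Hence

$$f_\varphi\equiv f_{\tilde\varphi}\ \Rightarrow\ \operatorname{dist}(\varphi,\tilde\varphi)=0,\qquad\dot f\equiv0\ \Rightarrow\ \dot\varphi=0. \tag{4}$$

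**Lemma A.1.** *Let $\mu\in\mathcal P$ and $\varphi,\tilde\varphi\in\Phi$.*

*(i) If all $M^{\nu\rho}(\mu,\varphi,\tilde\varphi)$ vanish, then $\operatorname{dist}(\varphi,\tilde\varphi)=0$.*

*(ii) If all their derivatives at $\tilde\varphi=\varphi$ in the direction $\dot\varphi$ vanish, then $\dot\varphi=0$.*

*Proof.* Since $Z$ is bounded, the hypotheses say that $\mathbb E[\rho(\tilde\xi)\mid Z]=0$ and $\mathbb E[\rho'(\xi)\dot\xi\mid Z]=0$, respectively, for all $\rho\in\mathcal R$.

*Case (a).* Both $\tilde\xi-\xi=\log f_\varphi(X,0)-\log f_{\tilde\varphi}(X,0)$ and $\dot\xi$ are analytic functions of $X$ alone. Their second derivatives in $p$ are integrable, because the $p$-derivatives of the ratios $c_ge^{\gamma_g^\top X}/f_\varphi(X,0)$ decay exponentially as $p\to\pm\infty$, and likewise for $\tilde\varphi$. Assumption 3(a) and (4) give both claims.

*Case (b).* For $y\in\mathbb R^d$, let $X_y=y+V(y,\omega)$, and define $\tilde\xi_y,\dot\xi_y$ with $X_y$ in place of $X$. The maps $y\mapsto\mathbb E\rho(\tilde\xi_y)$ and $y\mapsto\mathbb E[\rho'(\xi)\dot\xi_y]$ are analytic, being integrals of jointly analytic functions over a compact set. By independence, the respective hypothesis makes them vanish on the support of $h(Z)$. They therefore vanish on $\mathbb R^d$.

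Choose $v\in\mathbb R^d$ such that $\gamma\mapsto v^\top\gamma$ is injective on the set of all coefficient vectors involved. For (ii), require also $v^\top\dot\gamma_g\ne0$ whenever $\dot\gamma_g\neq0$. Order the terms of each curve by decreasing $v^\top\gamma_g$. Let $y=\tau v$ with $\tau\to\infty$. Then $X_y=\tau v+O(1)$, and all error terms below are uniform in $(\xi,\omega)$.

(i) If $\gamma_1\ne\tilde\gamma_1$, then $\tilde\xi_y$ tends uniformly to $+\infty$ or to $-\infty$, contradicting $\mathbb E\tilde\xi_y=0$. Thus $\gamma_1=\tilde\gamma_1$. Divide $f_{\tilde\varphi}(X_y,\tilde\xi_y)=f_\varphi(X_y,\xi)$ by $e^{\gamma_1^\top X_y}$. This shows first that $\tilde\xi_y$ is bounded above, and then that

$$\tilde\xi_y\to\{\log(c_1/\tilde c_1)+\lambda_1\xi\}/\tilde\lambda_1 .$$

The limit has mean zero and variance one, so $\tilde\xi_y\to\xi$.

Suppose $f_\varphi\not\equiv f_{\tilde\varphi}$. Write $f_\varphi-f_{\tilde\varphi}=\sum_\gamma r_\gamma(\xi)e^{\gamma^\top X}$, where each $r_\gamma$ has the form $ce^{\lambda\xi}-\tilde ce^{\tilde\lambda\xi}$ with $c,\tilde c\ge0$. Let $\gamma_*$ maximize $v^\top\gamma$ subject to $r_\gamma\not\equiv0$, and put $r=r_{\gamma_*}$. By the mean value theorem,

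$$\tilde\xi_y-\xi=e^{\tau v^\top(\gamma_*-\gamma_1)}\{r(\xi)+o(1)\}\,W_\tau,$$

where the random variables $W_\tau$ lie between two positive constants.

The function $r$ has at most one zero, and it changes sign there. Hence some affine $\ell$ satisfies $\ell r>0$ except at one point at most. Let $\Lambda$ be an antiderivative of $\ell$. Since $\tilde\xi_y$ and $\xi$ have the same first two moments,

$$0=e^{-\tau v^\top(\gamma_*-\gamma_1)}\,\mathbb E[\Lambda(\tilde\xi_y)-\Lambda(\xi)]=\mathbb E[\ell(\xi)r(\xi)W_\tau]+o(1).$$

The last expectation is bounded away from zero because $\xi$ is nondegenerate. This contradiction and (4) prove (i).

(ii) We have $\mathbb E[\ell(\xi)\dot\xi_y]=0$ for every affine $\ell$. Suppose $\dot\varphi\ne0$, and let $g$ be the first index with $(\dot c_g,\dot\gamma_g,\dot\lambda_g)\ne0$. If $\dot\gamma_g\ne0$, then $\dot f$ has the sign of $v^\top\dot\gamma_g$ for all large $\tau$, and $\ell=1$ gives a contradiction. Otherwise take $\ell(\xi)=\dot c_g+c_g\dot\lambda_g\xi$. Then

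$$\dot\xi_y=-e^{\tau v^\top(\gamma_g-\gamma_1)}\{\ell(\xi)+o(1)\}W_\tau,$$

with $W_\tau$ again between two positive constants. Thus $\mathbb E[\ell(\xi)^2W_\tau]\to0$, which is impossible for nondegenerate $\xi$. □

Enumerate the rational points $y_1,y_2,\dots$ of $\mathbb R^{d+1}$, and put $F^i(\varphi,\tilde\varphi)=f_{\tilde\varphi}(y_i)-f_\varphi(y_i)$. For an integer $D$, let $M=(M^{\nu\rho})_{|\nu|\le D,\,\rho\in\mathcal R}$ and $F=(F^i)_{i\le D}$. If $\varphi$ and $\tilde\varphi$ have equally many terms, then

$$M=H(\tilde\varphi-\varphi),\qquad F=H_F(\tilde\varphi-\varphi), \tag{5}$$

where the matrices $H$ and $H_F$ are the Jacobians in $\tilde\varphi$, averaged along the segment from $\varphi$ to $\tilde\varphi$.

**Lemma A.2.** *There are $D$, $\kappa>0$ and $\delta\in(0,\psi/4)$ such that the following hold for all $\mu\in\mathcal P$ and $\varphi,\tilde\varphi\in\Phi$.*

*(i) If the curves have equally many terms and $|\tilde\varphi-\varphi|\le2\delta$, then $H^\top H\succeq\kappa^2I$ and $H_F^\top H_F\succeq\kappa^2I$.*

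*(ii) If $\operatorname{dist}(\varphi,\tilde\varphi)\ge\delta$, then $|M|\ge\kappa$ and $|F|\ge\kappa$.*

*In particular, $|F|\ge\kappa\operatorname{dist}(\varphi,\tilde\varphi)$.*

*Proof.* The moments and their parameter derivatives are jointly continuous in $(\mu,\varphi,\tilde\varphi)$. Consider the compact set of triples $(\mu,\varphi,\dot\varphi)$ with $|\dot\varphi|=1$. The subsets on which both $M$ and $F$ have a nonzero directional derivative are open and increase with $D$. By Lemma A.1(ii) and (4) they cover the set, so one $D$ suffices. Compactness and uniform continuity give (i) for some $\kappa$ and $\delta$.

Apply the same covering argument to the compact set $\{\operatorname{dist}\ge\delta\}$, using Lemma A.1(i) and (4). This gives (ii) after increasing $D$ and decreasing $\kappa$, which preserves (i). The last claim follows from (5), (i) and (ii). □

## B Identification and estimation of the mixture

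Fix a structure $\theta$ satisfying Assumptions 1–3. A *candidate* is any $\tilde\theta$ satisfying Assumption 1, with unit loadings in case (a). Its weights $\tilde w_t$ may be any random vectors on the same probability space.

Merging twins in (2) gives $S_{jt}=f_{\varphi_{jt}}(X_{jt},\xi_{jt})$. The curve $\varphi_{jt}=\varphi_j(w_t)$ has one term for each class $\mathcal C$ that considers $j$, with coefficient

$$c^{\mathcal C}_{jt}=\sum_{k\in\mathcal C}w_{kt}A_{kj}.$$

Note that $\varphi_j(w)\in\Phi$ for all $w\in[\psi/2,2/\psi]^K$. Define $\tilde\varphi_{jt}$ in the same way, and put

$$\bar R^{\nu\rho}_{jt}(\tilde\theta)=M^{\nu\rho}(\mu_{j\eta_t},\varphi_{jt},\tilde\varphi_{jt}),\qquad\Delta=\big\|\big(\operatorname{dist}(\varphi_{jt},\tilde\varphi_{jt})\big)\big\|_F .$$

### B.1 Tools

If $|a_j|\le b$ and $|\omega_t|\le1$, the definition of the norm gives

$$\|(a_j\omega_tR_{jt})\|_{\rm op}\le b\|R\|_{\rm op}. \tag{6}$$

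Call a family of functions $g(\eta,v)$ on $[-1,2]^m\times B'$, where $B'$ is a box, *regular* if the following holds. For each $r$, the derivatives $\partial_\eta^a\partial_v^{a'}g$ with $|a|\le m+1$ and $|a'|\le r$ are continuous and bounded by a constant $C_r$ common to the family. We use the classical device of separating variables in a smooth multiplier (see Birman and Solomyak, 2003).

**Lemma B.1.** *Let $B$ be a compact box in the interior of $B'$. On $[0,1]^m\times B$, each member of a regular family has an expansion $g=\sum_n\hat g_ne_n$ in fixed complex exponentials of modulus one. Moreover $|\hat g_n|\le b_n$, where $(b_n)$ is common to the family and $\sum_nb_n\le C$.*

*Proof.* Multiply $g$ by a fixed smooth cutoff that equals one on the smaller box and is supported inside the larger one. Extend periodically. For the Fourier index $n=(n_1,n_2)$, integration by parts in the largest coordinate of each block gives

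$$|\hat g_n|\le C(1+|n_1|)^{-m-1}(1+|n_2|)^{-\dim v-1}.$$

This bound is summable. □

We also use Theorem 4.4.5 of Vershynin (2018). It implies that a $J\times T$ matrix with independent centered entries bounded by $b$ has spectral norm at most $Cb(\sqrt J+\sqrt T+x)$ with probability at least $1-2e^{-x^2}$. Consequently, such an array $R$ satisfies

$$\mathbb E\|R\|_{\rm op}^2\le Cb^2(1/J+1/T)\ \text{ in the sample},\qquad\|R\|_{\rm op}^2\le b^2/J\ \text{ in the population}. \tag{7}$$

The population bound holds because the covariance matrix is diagonal. For complex entries, apply the sample bound to real and imaginary parts.

### B.2 The criterion controls the demand curves

**Lemma B.2.** *There is a quantity $\mathcal E$, not depending on the candidate, such that*

$$\sum_{\nu,\rho}2^{-|\nu|}\|R^{\nu\rho}(\tilde\theta)-\bar R^{\nu\rho}(\tilde\theta)\|_{\rm op}\le\mathcal E$$

*for every $\tilde\theta$. In the population $\mathcal E^2\le C/J$, and in the sample $\mathbb E\mathcal E^2\le C(1/J+1/T)$. Moreover $Q(\theta)\le\mathcal E$.*

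*Proof.* Fix $\nu,\rho,\tilde K$ and a nonempty $P\subseteq[\tilde K]$. If $P$ is the set of candidate types that consider $j$, then

$$R^{\nu\rho}_{jt}=g_{j,\varepsilon_{jt}}(\eta_t,w_t,\tilde w_t,a_j),\qquad a_j=(\tilde\gamma_k,\tilde A_{kj},\tilde\lambda_{kj})_{k\in P}.$$

Here $g_{j,\varepsilon}$ is obtained by substituting $G_j(\varepsilon,\eta)$ into $Z^\nu\rho(\sigma_{\tilde\varphi}(f_{\varphi_j(w)}(X,\xi),X))$. It is defined for every $j$ and does not otherwise depend on the candidate. Integrating over $\varepsilon$, with the other arguments held fixed, gives $\bar R^{\nu\rho}_{jt}$.

The functions $(1+|\nu|)^{-m-1}g_{j,\varepsilon}$ form a regular family on a slightly enlarged box. This follows from Assumption 2, the bound $Z\in[-1,1]^{d_z}$, and the smoothness of $\sigma$, which does not require separated coefficients.

Apply Lemma B.1. Each $e_n$ is a function of $a_j$ times a function of $(\eta_t,w_t,\tilde w_t)$, both of modulus one. Selecting the rows with pattern $P$ is a further row multiplication. Therefore (6) gives

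$$\|R^{\nu\rho}-\bar R^{\nu\rho}\|_{\rm op}\le\sum_{\tilde K,P}\sum_n\big\|\big(\hat g_n(j,\varepsilon_{jt})-\mathbb E\hat g_n(j,\varepsilon_{jt})\big)\big\|_{\rm op}.$$

The arrays on the right involve neither the candidate nor $(\eta_t,w_t)$. Their entries are independent, centered, and bounded by $2b_n(1+|\nu|)^{m+1}$. Let $\mathcal E$ be the sum of the right-hand sides with weights $2^{-|\nu|}$. Its bounds follow from (7) and Minkowski's inequality. The last claim holds because $\bar R^{\nu\rho}(\theta)=0$. □

**Lemma B.3.** *Every candidate satisfies $\Delta\le C\{Q(\tilde\theta)+\mathcal E\}$.*

*Proof.* Fix $j$ and all parameters of both models except the weights. Regard $M$, $F$, $H$ and $H_F$ as functions of $(\eta,w,\tilde w)$ on $[-1,2]^m\times[\psi/2,2/\psi]^{K+\tilde K}$. Differentiation under the integral shows that they are regular, uniformly in $j$ and the fixed parameters.

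We construct a regular matrix function $\Gamma_j$ with

$$F=\Gamma_jM. \tag{8}$$

Suppose first that the two curves have equally many terms and can be ordered so that $|\tilde\gamma_g-\gamma_g|\le2\delta$ for all $g$. This ordering is unique because $4\delta<\psi$. Use it, and let $\chi$ be a fixed smooth function of $|\tilde\varphi-\varphi|^2$, equal to one on $[0,\delta^2]$ and zero on $[3\delta^2,\infty)$. Put

$$\Gamma_j=\chi\,H_F(H^\top H)^{-1}H^\top+(1-\chi)\frac{FM^\top}{|M|^2}.$$

If no such ordering exists, take $\chi=0$ and omit the first term.

On the support of $\chi$, Lemma A.2(i) applies. On the support of $1-\chi$, we have $\operatorname{dist}\ge\delta$, so Lemma A.2(ii) applies. Hence $\Gamma_j$ is regular with uniform constants, and (5) gives (8).

Evaluate (8) at $(\eta_t,w_t,\tilde w_t)$, where the coordinates of $M$ are the $\bar R^{\nu\rho}_{jt}$. Expand the entries of $\Gamma_j$ by Lemma B.1. The coefficients vary with $j$ but not $t$, and the exponentials vary with $t$ but not $j$. By (6) and Lemma B.2,

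$$\|F^i\|_{\rm op}\le C\sum_{|\nu|\le D,\,\rho}\|\bar R^{\nu\rho}\|_{\rm op}\le C\{Q(\tilde\theta)+\mathcal E\}.$$

Each row of $F^i$ is a linear combination of the $K+\tilde K$ variables $w_{kt},\tilde w_{lt}$, with coefficients that do not depend on $t$. Its second-moment matrix thus has rank at most $2\bar K$, and $\|F^i\|_F^2\le2\bar K\|F^i\|_{\rm op}^2$. Finally, Lemma A.2 gives $\kappa^2\Delta^2\le\sum_{i\le D}\|F^i\|_F^2$. □

### B.3 The demand curves control the types

**Lemma B.4.** *Let $\theta$ and $\tilde\theta$ satisfy Assumption 1 for the same $\mathbb Q$. Compute $\tilde\xi$ and $\tilde\pi$ from (2) and (3), using $\tilde\theta$ and an array $\tilde S$ with entries in $[1/\bar S,\bar S]$. Then*

$$\mathcal L(\theta,\tilde\theta)\le C\big(\Delta^2+\|\tilde S-S\|_F^2\big).$$

*Proof.* Since $\mathcal L\le1$, we may assume that $\Delta$ is below a small constant.

*Step 1: classes.* Each class appears in at least $\psi J$ rows. If its coefficient vector is at distance at least $b\le1$ from every coefficient vector of the other model, then $\Delta^2\ge\psi b^2$. This applies in both directions. By separation, the classes are matched bijectively, and matched vectors differ by at most $\Delta/\sqrt\psi<\psi/3$.

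Whenever $\operatorname{dist}(\varphi_{jt},\tilde\varphi_{jt})<\psi/3$, the optimal ordering must respect this matching. Elsewhere we use boundedness. Hence, for matched classes,

$$|c^{\mathcal C}_{jt}-\tilde c^{\mathcal C}_{jt}|\le C\operatorname{dist}(\varphi_{jt},\tilde\varphi_{jt}),$$

where the coefficient of an absent class is zero. The same bound holds for the difference of the loadings when both classes consider $j$. In particular, $\|c^{\mathcal C}-\tilde c^{\mathcal C}\|_F\le C\Delta$.

*Step 2: types within a class.* Fix a pair of matched classes, with weight vectors $w_t$ and $\tilde w_t$. Take a type $k$ in the first. Among its $\psi J$ or more alternatives not shared with a twin, some $j$ has $\mathbb Q(c^{\mathcal C}_{jt}-\tilde c^{\mathcal C}_{jt})^2\le C\Delta^2$. There $c^{\mathcal C}_{jt}=A_{kj}w_{kt}$. Dividing by $A_{kj}$, and arguing symmetrically, we obtain

$$w_t=U\tilde w_t+O(\Delta),\qquad\tilde w_t=\tilde Uw_t+O(\Delta)\qquad\text{in }L^2(\mathbb Q),$$

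where all entries of $U$ and $\tilde U$ lie in $\{0\}\cup[\psi^2,\psi^{-2}]$.

Assumption 1(c) gives $U\tilde U=I+O(\Delta)$ and $\tilde UU=I+O(\Delta)$. The two classes therefore have equal size, and $K=\tilde K$. Each off-diagonal entry of $U\tilde U$ is zero or at least $\psi^4$, so it is zero. Thus $U^{-1}=\tilde U(U\tilde U)^{-1}$ is nonnegative. It follows that $U$ maps the nonnegative orthant onto itself and permutes its extreme rays. After relabeling, $U=\operatorname{diag}(b_k)$ with $b_k\in[\psi^2,\psi^{-2}]$.

Substitute $w_{kt}=b_k\tilde w_{kt}+O(\Delta)$ into $c^{\mathcal C}-\tilde c^{\mathcal C}$. Assumption 1(c) for $\tilde w$ gives

$$\frac1J\sum_j\sum_{k\in\mathcal C}(b_kA_{kj}-\tilde A_{kj})^2\le C\Delta^2 .$$

The rows of $A$ and $\tilde A$ average to one, so $|b_k-1|\le C\Delta$. The mean squared errors in $\gamma$, $A$, $\lambda$ and $w$ are thus at most $C\Delta^2$.

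*Step 3: shocks and probabilities.* The map $\sigma$ is bounded and Lipschitz on the relevant compact sets. Hence

$$|\tilde\xi_{jt}-\xi_{jt}|\le C\{\operatorname{dist}(\varphi_{jt},\tilde\varphi_{jt})+|\tilde S_{jt}-S_{jt}|\}.$$

The $j$th summands in (3) for the two models differ by at most

$$C\big\{|A_{kj}-\tilde A_{kj}|+|\gamma_k-\tilde\gamma_k|+\mathbf 1\{j\in J_k\cap\tilde J_k\}|\lambda_{kj}-\tilde\lambda_{kj}|+|\xi_{jt}-\tilde\xi_{jt}|\big\}.$$

Jensen's inequality and the bound for $w$ give the bound for $\pi$. □

### B.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Work in the population. The value $Q(\tilde\theta)$ depends only on $\tilde\theta$ and the observables. Lemma B.2, applied to the second structure, gives $Q(\tilde\theta)\le CJ^{-1/2}$. Lemma B.3, applied to the first structure with candidate $\tilde\theta$, gives $\Delta\le CJ^{-1/2}$. Now apply Lemma B.4 with $\tilde S=S$. The statement about nests follows because $|A_{kj}-\tilde A_{kj}|\ge\psi$ on $J_k\triangle\tilde J_k$. □

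*Proof of Theorem 2.* Work in the sample, and apply the lemmas with $\psi/2$. By Chebyshev's inequality for the second moments of $w_t$, the true $\theta$ is feasible in Algorithm 1 with probability at least $1-C/T$. The complement contributes at most $C/T$ to the risk.

The residuals are uniformly Lipschitz in $S_{jt}$, and $\|\cdot\|_{\rm op}\le\|\cdot\|_F$. Hence $|\hat Q-Q|\le C\|\hat S-S\|_F$ for all candidates. When $\theta$ is feasible,

$$Q(\hat\theta)\le Q(\theta)+C\|\hat S-S\|_F\le\mathcal E+C\|\hat S-S\|_F .$$

Lemmas B.3 and B.4 give $\mathcal L(\theta,\hat\theta)\le C(\mathcal E^2+\|\hat S-S\|_F^2)$. Projection cannot increase the error, so $\mathbb E(\hat S_{jt}-S_{jt})^2\le J^2\,\mathbb Es_{jt}/N\le\bar SJ/N$. Lemma B.2 completes the proof. □

## C Lower bounds: Proof of Theorem 3

Let $(\xi_{jt},X_{jt},Z_{jt})$ be i.i.d. with law $\mu_0$, and let all loadings equal one. The structures below satisfy Assumptions 1–3 for small $\psi$. It suffices to obtain each of the three terms separately.

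*The term $1/J$.* Let $K=2$, $\gamma_1=0$, $|\gamma_2|=1$, and $A_{kj}=1$ for $j\ge2$. Let $(A_{11},A_{21})$ be $(1,0)$ in one structure and $(0,1)$ in the other. In both, put $w_{kt}=\kappa_te^{-\gamma_k^\top X_{1t}}$, where $\kappa_t$ makes the shares sum to one. Then $S_{1t}=\kappa_te^{\xi_{1t}}$ in both structures, and all shares coincide. To normalize, multiply the row of $A$ containing the zero by $J/(J-1)$, and divide its $w_{kt}$ by the same number.

The loss between these structures is at least $1/J$. Suppose an estimate had loss below $1/(4J)$ for both. The coefficients would force the same labeling in both comparisons. We would then have $|\hat A_{11}-1|<1/2$ and $|\hat A_{11}|<1/2$, which is impossible. The larger of the two risks is therefore at least $1/(8J)$.

For the other terms, take $K=1$ and $\gamma_1=0$. Project the estimates of $A_{1j}$ and $\xi_{jt}$ onto their bounded ranges, using fixed default values if $\hat K\neq1$. Their mean squared errors are then at most $C\mathcal L$.

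We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar parameter has an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Suppose the likelihood is absolutely continuous in the parameter, with mean-zero score and information at most $I$. Then the Bayes quadratic risk is at least $1/(I+I_0)$. Squared-cosine densities qualify both as priors and as location families, and have finite information.

*The term $1/T$.* For $i\le\lfloor J/2\rfloor$, let $(A_{1,2i-1},A_{1,2i})=(1+a_i,1-a_i)$, and set any remaining entry to one. Give the $a_i$ independent squared-cosine priors on $[-1/2,1/2]$. The data can be generated from the variables $\log A_{1j}+\xi_{jt}$ by a randomization that does not involve $a$. These variables carry information at most $CT$ about each $a_i$. Each $a_i$ has Bayes risk at least $c/T$, and averaging over $i$ gives the claim.

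*The term $J/N$.* Let $A_{1j}=1$ for all $j$, and reveal every shock except $\xi_{jt}$. The information about $\xi_{jt}$ in the sales is $Ns_{jt}(1-s_{jt})\le CN/J$. Its own distribution serves as the prior, so its Bayes risk is at least $c\min\{1,J/N\}$. Averaging over $j$ and $t$ finishes the proof. □

## D A fixed number of alternatives

We omit the market subscript.

### D.1 Proof of Proposition 1

Let $O$ be the set of alternatives considered by at least two types. Put

$$g_j^0=\log\sum_kA_{kj}e^{-\alpha_kp_j},\qquad r_{kj}=A_{kj}e^{-\alpha_kp_j-g^0_j},\qquad g_j=\log\sum_k\tilde A_{kj}e^{\zeta_k-\tilde\alpha_kp_j}.$$

For any bounded random vector $\zeta$, the scaled weights $\tilde w_k=w_ke^{\zeta_k}$ and shocks $\tilde\xi_j=\xi_j+g_j^0-g_j$ reproduce (2). The implied probabilities in (3) are bounded below and sum to one. It remains to arrange $\mathbb E[g_j-g^0_j\mid z]=0$ for all $j$. Take

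$$\zeta_k=a_k(z)+\sum_{i\in O}b_i(z)\{r_{ki}-\mathbb E[r_{ki}\mid z]\}.$$

Here $a_k(z)=(\tilde\alpha_k-\alpha_k)\mathbb E[p_j\mid z]$ if $j$ is the only pure alternative of type $k$, and $a_k=0$ otherwise. The required equation then holds for every pure alternative, whatever $b$ is.

The equations for $j\in O$ define a continuously differentiable map of $(\tilde\alpha,\tilde A,b)$ into $C(\mathcal Z;\mathbb R^O)$, where $\mathcal Z$ is the compact support of $z$ and $b\in C(\mathcal Z;\mathbb R^O)$. The map vanishes at $(\alpha,A,0)$. Its derivative in $b$ there is multiplication by the matrix with entries $\sum_k\operatorname{Cov}(r_{kj},r_{ki}\mid z)$.

This matrix is diagonal, because prices are independent given $z$. For $j\in O$, the ratio $r_{kj}$ of the least price-sensitive type considering $j$ is strictly increasing in $p_j$. The diagonal is therefore positive and, by compactness, bounded away from zero. The implicit function theorem supplies $b$ for all nearby $(\tilde\alpha,\tilde A)$. □

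### D.2 Proof of Theorem 4

For $E\subseteq B\subseteq[J]$, let $\Omega_\tau$ be the event that $\mathbb E[p\mid z]$ is within $1/\tau$ of $b\mathbf 1+\tau^2\mathbf 1_B+\tau\mathbf 1_E$. This event is determined by $z$ and has positive probability. On it, for $j\in E\cap J_l$, the contribution of type $l$ to $s_j$ lies between two positive constant multiples of

$$\begin{cases}e^{-\alpha_l(\tau^2+\tau)}&\text{if }J_l\not\subseteq B,\\ e^{-\alpha_l\tau}&\text{if }J_l\subseteq B,\ J_l\not\subseteq E,\\ 1&\text{if }J_l\subseteq E.\end{cases} \tag{9}$$

Take $E=\{j\}$. No nest is a singleton, so

$$-\tau^{-1}\mathbb E[\log s_j\mid\Omega_\tau]\to\min\{\alpha_l:j\in J_l\subseteq B\},$$

where $\min\varnothing=\infty$. Minimizing over $j\in B$ identifies $a(B)=\min\{\alpha_l:J_l\subseteq B\}$.

By Assumption 4(b), distinct types have distinct nests, and $a(J_k)=\alpha_k<a(B')$ for every $B'\subsetneq J_k$. If a nonempty $B$ is not a nest, then $a(B)=a(B')$ for some $B'\subsetneq B$. The function $a$ therefore identifies $K$, the nests and the price coefficients.

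Now take $B=J_k$ and $E=\{j,j'\}\subseteq J_k$. By (9), type $k$ contributes at least a constant multiple of $e^{-\alpha_k\tau}$ to both shares. Any other type $l$ either has $J_l\not\subseteq B$, or has $J_l\not\subseteq E$ and $\alpha_l>\alpha_k$. Its contribution is of smaller order in both cases. Hence, uniformly on $\Omega_\tau$,

$$\log(s_j/s_{j'})=u_{kj}-u_{kj'}-\alpha_k(p_j-p_{j'})+\xi_{kj}-\xi_{kj'}+o(1).$$

Given $\Omega_\tau$, the shocks have mean zero and $p_j-p_{j'}$ has mean $O(1/\tau)$. Thus $\mathbb E[\log(s_j/s_{j'})\mid\Omega_\tau]\to u_{kj}-u_{kj'}$. □
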